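# A Modification Method with Bounded Iterates at Nearly the Cost of Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldfarb showed that $n$ rank-one modifications along mutually orthogonal vectors invert a matrix of order $n$, provided that no denominator vanishes. We give a deterministic rule that chooses the vectors while reading a real nonsingular matrix one column at a time. No denominator vanishes, and for each fixed $\varepsilon>0$ and large $n$ the method takes at most $(1+\varepsilon)n^3$ multiplications, with growth in the spectral norm bounded independently of $n$. Growth $n^{o(1)}$ is attained with $(1+o(1))n^3$ multiplications. A floating-point residual bound is proved for sufficiently small unit roundoff.

The vectors are obtained from the coordinate vectors by plane rotations. Every deterministic one-pass rule that uses only interchanges has exponential growth on some matrix. For polynomial growth, our number of rotations is optimal among deterministic one-pass rules up to a factor $O(\log n\log\log n)$.

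## 1. Introduction.

Let $A$ be a real nonsingular matrix of order $n\ge2$. Goldfarb [7, Theorem 2.1] proved that Broyden's formula [3], applied along $n$ mutually orthogonal vectors, produces $A^{-1}$ if none of its denominators is zero. He showed that a permutation of the vectors secures this hypothesis. Coordinate vectors give the $n^3$ multiplications of Gaussian elimination and require only one column of $A$ at each step, whereas his general algorithm costs about four times as much.

That theorem places no bound on the iterates. With coordinate vectors they inherit the growth of Gaussian elimination, which can be exponential under partial pivoting [16] and superpolynomial under complete pivoting [13]. Shah and Urschel [13] have shown that some row permutation always gives polynomial growth. Random orthogonal multipliers give polynomial growth with high probability [5], [14]. Orthogonal triangularization has no growth, but it has a larger leading operation count.

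We show that growth independent of the dimension is compatible with a leading count arbitrarily close to that of elimination. The method is deterministic, makes exactly $n$ modifications, and reads each column once, without looking ahead. It is developed in Section 2. Its cost and rounding errors are treated in Section 3. Sections 4 and 5 contain the lower bounds, Section 6 concerns linear equations, and Section 7 gives further comparisons and credits.

All norms are Euclidean or spectral. Arithmetic is exact except in Theorem 3.1.

## 2. A Modification Method for Matrix Inversion.

Let $a_1,\dots,a_n$ be the columns of $A$, and let $Q=[x_1,\dots,x_n]$ be orthogonal. Starting from $B^{(0)}=I$, compute

$$B^{(k)}=B^{(k-1)}-\frac{(B^{(k-1)}a_k-x_k)\,x_k^TB^{(k-1)}}{x_k^TB^{(k-1)}a_k},\qquad k=1,\dots,n.\tag{2.1}$$

The matrices $Q^TB^{(k)}$ are the iterates of algorithm (2.6) of [7], started at $Q^T$. If $Q$ is a permutation matrix, this is algorithm (2.8) of [7] with row interchanges.

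Let $F_k$ be the orthogonal complement of $x_1,\dots,x_k$, and let $P_k$ be the orthogonal projector onto it. Step $k$ premultiplies $B^{(k-1)}$ by a matrix that sends $B^{(k-1)}a_k$ to $x_k$ and fixes every vector orthogonal to $x_k$. As long as the denominators are nonzero, induction gives

$$B^{(k)}a_j=x_j\quad(j\le k),\qquad B^{(k)}y=y\quad(y\in F_k).$$

Thus $Z_k=P_kB^{(k)}$ is the projector onto $F_k$ along $\operatorname{span}(a_1,\dots,a_k)$, and

$$B^{(k)}=Z_k+QA^{-1}(I-Z_k).\tag{2.2}$$

The two terms have orthogonal ranges. We call $\max_k\|Z_k\|$ the *growth*, and take it to be infinite if a denominator vanishes. The nonzero block of $Q^TZ_kA$ is the Schur complement left by $k$ steps of elimination on $Q^TA$.

**THEOREM 2.1.** *Let $1\le q\le n$ be an integer, and put*

$$\tau=n/q,\qquad \gamma=(6\tau)^{\lceil\tau\rceil}.$$

*For every real nonsingular $A$, the algorithm below chooses orthonormal $x_1,\dots,x_n$, with $x_k$ depending only on $a_1,\dots,a_k$, such that:*

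*(a) every denominator in (2.1) has modulus at least $1/(3\tau\|A^{-1}\|)$, and $A^{-1}=Q^TB^{(n)}$;*

*(b) $\|Z_k\|\le\gamma$ and $\|B^{(k)}\|\le\gamma(1+\|A^{-1}\|^2)^{1/2}$ for all $k$;*

*(c) $Q$ is a product of at most $8qn$ plane rotations, and the whole inversion, including the choice of $Q$, takes $n^3+O(qn^2)$ multiplications and divisions and $n^3+O(qn^2)$ additions.*

For $q=\lceil\varepsilon n\rceil$ with $0<\varepsilon\le1$, the growth is at most $(6/\varepsilon)^{\lceil1/\varepsilon\rceil}$. It is at most $n^{o(1)}$ for $q=\lceil n/\sqrt{\log n}\rceil$, and at most $n^{1+o(1)}$ for $q=\lceil n\log\log n/\log n\rceil$. In the last two cases the cost is $(1+o(1))n^3$.

An arbitrary nonsingular initial matrix $B^{(0)}$ is accommodated by applying the theorem to $B^{(0)}A$ and postmultiplying the iterates by $B^{(0)}$.

**The algorithm.** We keep an orthogonal frame $Q$, initially $I$, as a list of rotations. At the start of step $k$ its first $k-1$ columns are $x_1,\dots,x_{k-1}$. All vectors are stored by their coordinates in this frame, and the iterate is stored as $C=Q^TB^{(k-1)}Q$. The last $n-k+1$ columns of $C$ are those of $I$.

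A rotation $J$ at step $k$ involves only positions $k,\dots,n$. It replaces $Q$ by $QJ$, each stored vector $v$ by $J^Tv$, and $C$ by $J^TCJ$. Only two rows of the first $k-1$ columns of $C$ change.

The steps are divided into blocks of length $q$, the last possibly shorter. During a block that begins after step $h$ we keep an integer $t$, initially $h$, and a matrix $U$ with $n$ rows and initially no columns. Let $M$ consist of rows $h+1,\dots,t$ of $U$, and put

$$K=M^TM+\delta^2I,\qquad \bar K=U^TU+\delta^2I,\qquad\delta=10^{-3}n^{-3}.$$

To *gather along $y$*, form $v=Uy$ and find its $\min(q,n-t)$ entries of largest modulus in positions $t+1,\dots,n$. Annihilate each of them that is not already in position $t+1$ by a rotation into that position. Then increase $t$ by one. If $t=n$, a gather does nothing.

Step $k$ is as follows.

(i) Compute $c=CQ^Ta_k$. Let $r_k$ be $c$ with its first $k-1$ entries replaced by zero, and put $u_k=r_k/\|r_k\|$.

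(ii) Append to $U$ the column $e_{k-1}$, if $k>h+1$, and then the column $u_k$. After appending each one, gather along the last column of $K^{-1}$.

(iii) Compute $y=K^{-1}U^Tu_k$ and $\sigma=u_k^TUy$. If $\sigma>4\tau^2$, gather along $y$ and repeat (iii).

(iv) Let $\bar z$ agree with $Uy$ in positions $k,\dots,t$ and vanish elsewhere. By rotations within these positions, reduce $\bar z$ to a multiple of $e_k$. Column $k$ of $Q$ is now $x_k$.

(v) Replace $C$ by $(I-(c-e_k)e_k^T/c_k)\,C$.

In the original coordinates $r_k=Z_{k-1}a_k$, and the denominator of (2.1) is $x_k^Tr_k$. With $z_k=x_k/(x_k^Tu_k)$, formula (2.1) gives

$$Z_k=E_kZ_{k-1},\qquad E_k=I-u_kz_k^T.\tag{2.3}$$

The choice $z_k=u_k$ would make $E_k$ an orthogonal projector. The first lemma shows that it suffices for $z_k$ to imitate $u_k$ on the earlier vectors of its own block. The norms of the factors $E_k$ then do not multiply within the block.

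**LEMMA 2.1.** *Suppose that, throughout a block beginning after step $h$,*

$$\|z_k\|\le3\tau,\qquad |(z_k-u_k)^Tu_j|\le\frac1{72n^2}\quad(h<j<k).\tag{2.4}$$

*Then the restriction $N_k$ of $E_k\cdots E_{h+1}$ to $F_h$ has norm at most $6\tau$ for every $k$ in the block.*

*Proof.* Put $\beta=3\tau$, so that $72n^2=8q^2\beta^2$. Let $S_k=\operatorname{span}(x_{h+1},\dots,x_k)$, and let $\nu_k$ be the norm of $N_k$ on $S_k$. Since $N_k$ is the identity on $F_k$, we have $\|N_k\|^2\le1+\nu_k^2$. We prove by induction that

$$\nu_k\le\beta+(k-h)/(2q),$$

which implies $\|N_k\|\le2\beta$. Here $N_h=I$ and $\nu_h=0$.

For $y\in S_{k-1}$ we have

$$N_{k-1}y=y-\sum_{h<j<k}u_j\,(z_j^TN_{j-1}y).$$

The vector $z_k-u_k$ lies in $F_{k-1}$ and is therefore orthogonal to $y$. Hence $e=(z_k-u_k)^TN_{k-1}y$ satisfies

$$|e|\le\frac{q\cdot\beta\cdot2\beta}{8q^2\beta^2}\|y\|=\frac{\|y\|}{4q}.$$

Put $w=(I-u_ku_k^T)N_{k-1}y$. Then

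$$N_k(y+sx_k)=w+sE_kx_k-eu_k .$$

From $z_k^Tu_k=1$ we obtain $\|E_kx_k\|^2=\|z_k\|^2-1$ and $|w^TE_kx_k|=|e|/\|z_k\|\le|e|$. Let $\lambda=\max(\nu_{k-1},\beta)$. If $\|y\|^2+s^2=1$, it follows that

$$\|N_k(y+sx_k)\|\le\Big(\lambda^2+\frac1{4q}\Big)^{1/2}+\frac1{4q}\le\lambda+\frac1{2q}.\qquad\blacksquare$$

**LEMMA 2.2.** *If $r_k\neq0$ and the test in (iii) is passed, then $\bar z\ne0$ and (2.4) holds.*

*Proof.* We have $\sigma=y^TKy=\|My\|^2+\delta^2\|y\|^2\le4\tau^2$. Let $z^0$ equal $My$ in positions $h+1,\dots,t$ and vanish elsewhere. Then $\|z^0\|\le2\tau$ and

$$\|U^T(z^0-u_k)\|=\delta^2\|y\|\le2\tau\delta .$$

The vectors $e_{h+1},\dots,e_{k-1}$ are columns of $U$ and are orthogonal to $u_k$. Therefore $\|z^0-\bar z\|\le2\tau\delta$, and

$$|(\bar z-u_k)^Tu_j|\le4\tau\delta\qquad(h<j\le k).$$

In particular $|\bar z^Tu_k-1|\le4\tau\delta\le0.004$. Since $z_k=\bar z/(\bar z^Tu_k)$, we conclude that

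$$\|z_k\|\le2.01\tau,\qquad|(z_k-u_k)^Tu_j|\le9\tau\delta\le0.009/n^2.\tag{2.5}$$

These bounds imply (2.4). ∎

As $\bar z\neq0$, we have $t\ge k$ at the end of step $k$. Later gathers therefore never disturb $x_1,\dots,x_k$. It remains to show that the test is passed soon enough.

**LEMMA 2.3.** *The first $j$ steps of a block contain at most $4j$ gathers.*

*Proof.* Let $\Delta=\det K/\det\bar K$. It is initially $1$ and never exceeds $1$. The rotations in (iv) do not change it. Put $\rho(y)=y^T\bar Ky/y^TKy$.

A gather along $y$ leaves $\bar K$ unchanged and adds a row $w^T$ to $M$. Because the largest entries were selected,

$$(w^Ty)^2\ge(y^T\bar Ky-y^TKy)/\tau .$$

By the Cauchy–Schwarz inequality, $\Delta$ is multiplied by

$$1+w^TK^{-1}w\ \ge\ 1+\frac{(w^Ty)^2}{y^TKy}\ \ge\ \frac{\rho(y)}{\tau}.\tag{2.6}$$

If $t=n$, then $\rho(y)=1$, and the lower bound $\rho(y)/\tau$ holds trivially.

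Appending a column multiplies $\Delta$ by $s/\bar s$, where $s$ and $\bar s$ are the minima of $y^TKy$ and $y^T\bar Ky$ over vectors with last entry $1$. The first minimum is attained at a multiple of the last column of $K^{-1}$, so this column has $\rho\ge\bar s/s$. An appended column and its gather together thus multiply $\Delta$ by at least $1/\tau$.

In (iii) we have $y^TKy=\sigma$ and $y^T\bar Ky\ge\|Uy\|^2\ge\sigma^2$. Hence $\rho(y)\ge\sigma$, and each gather in (iii) multiplies $\Delta$ by at least $4\tau$.

At most $2j$ columns are appended in $j$ steps. If $f$ gathers have been made in (iii), then $(4\tau)^f\tau^{-2j}\le1$, and so $f\le2j$. ∎

*Proof of Theorem 2.1.* The vector $r_k$ is $a_k$ minus a combination of earlier columns, so $\|r_k\|\ge1/\|A^{-1}\|$. By Lemmas 2.2 and 2.3 every step is completed, with $|x_k^Tr_k|=\|r_k\|/\|z_k\|\ge\|r_k\|/(3\tau)$. Together with (2.2) for $k=n$, this proves (a).

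There are $\lceil\tau\rceil$ blocks, so (2.3) and Lemma 2.1 give $\|Z_k\|\le\gamma$. A projector $Z$ other than $0$ and $I$ satisfies $\|I-Z\|=\|Z\|$. Hence (b) follows from (2.2).

There are at most $4n$ gathers, each using at most $q$ rotations. Since $t-h\le4q$, each execution of (iv) uses fewer than $4q$. This gives the number of rotations in (c). The arithmetic is counted at the beginning of the next section. ∎

## 3. Computational Aspects.

The product with $C$ in (i) takes $n(k-1)$ multiplications, and (v) takes $nk+O(n)$. Their sum over $k$ is $n^3+O(n^2)$.

All other work is $O(qn^2)$:

- Forming $Q^Ta_k$ from the list of rotations costs $O(qn)$ for each $k$.
- The matrix $U$ has at most $2q$ columns, so a product with $U$ or $U^T$ costs $O(qn)$. There are $O(n)$ such products.
- We keep the Cholesky factor of $K$. It is bordered when a column is appended and updated by rotations when $M$ gains a row. Each of the $O(n)$ updates and solutions costs $O(q^2)$.
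- Each of the $8qn$ rotations of the frame costs $O(n)$.
- The final product $A^{-1}=CQ^T$ costs $O(qn^2)$.

Additions are counted in the same way, and (c) follows. The method also uses $O(qn)$ square roots, $O(n^2)$ comparisons with linear-time selection, and $n^2+O(qn)$ storage locations.

The lemmas assume nothing about the origin of the nonzero vectors $r_k\in F_{k-1}$. They can therefore be applied to computed vectors. We use the standard model of floating-point arithmetic, with unit roundoff $\epsilon_M$ and no overflow or underflow, and write $\kappa=\|A\|\|A^{-1}\|$.

**THEOREM 3.1.** *There is a polynomial $p$, independent of $q$ and $A$, with the following property. If $p(n)\gamma^3\kappa\epsilon_M\le1$, the algorithm runs to completion in floating-point arithmetic within the same operation count, and the computed inverse $X$ satisfies*

$$\|XA-I\|\le p(n)\gamma^3\kappa\epsilon_M .$$

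*Proof.* We write $O^*$ for a bound up to a fixed polynomial in $n$. We use the following standard facts [9, Chapters 8, 10, 19]. A polynomial number of computed rotations acts on a vector as a product of exactly orthogonal rotations, with relative error $O^*(\epsilon_M)$. Triangular solution and Cholesky factorization have relative backward error $O^*(\epsilon_M)$. The factorization succeeds when the condition number is less than $1/\epsilon_M$ by a suitable polynomial factor.

Define the frame by the exactly orthogonal rotations. Let $\hat B_k$ be the stored iterate and $\hat c^{(k)}$ the vector computed in (i), both referred exactly to the original coordinates. Define $r_k=P_{k-1}\hat c^{(k)}$. Define $u_k$, $U$ and $K$ exactly from these vectors and the frame.

*The choice of $x_k$.* Suppose that the vectors $r_k$ so far are nonzero and that at most $4n+1$ gathers have been made. The stored $U$ then has error $O^*(\epsilon_M)$. The stored Cholesky factor is that of $K+O^*(\epsilon_M)$, since the backward errors of its updates add. We have $\delta^2I\preceq K\preceq(2n+1)I$, so the computed $y$, $Uy$ and $\sigma$ also have errors $O^*(\epsilon_M)$.

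In each gather, $y^TKy$ is bounded below by an inverse polynomial in $n$. Thus (2.6) holds with an additive error $O^*(\epsilon_M)$. The factors $1/\tau$ and $4\tau$ in Lemma 2.3 remain at least $1/(2\tau)$ and $2\tau$, which still gives $f\le2j$. The number of gathers therefore never exceeds $4n$.

Likewise (2.5) holds with additive errors $O^*(\epsilon_M)$, and this still implies (2.4).

*The iterates.* Put

$$G_k=I-\frac{(\hat c^{(k)}-x_k)x_k^T}{x_k^T\hat c^{(k)}},\qquad \tilde B_k=G_k\cdots G_1,\qquad\tilde a_k=\tilde B_{k-1}^{-1}\hat c^{(k)}.$$

The $\tilde B_k$ are the exact iterates (2.1) for the columns $\tilde a_k$. By Lemma 2.1 their growth is at most $\gamma$.

Let $\mu=\|A^{-1}\|$ and $D_k=\mu^{-1}(I-P_k)+P_k$. Assume inductively that

$$\|A^{-1}\tilde a_j-e_j\|\le1/(2n)\qquad(j\le k).\tag{3.1}$$

Then $[\tilde a_1,\dots,\tilde a_k]$ has least singular value at least $1/(2\mu)$. In particular $r_j\ne0$, and as in (2.2) we have $\|D_j\tilde B_j\|\le3\gamma$ for $j\le k$. Since $G_j\cdots G_{i+1}=(I-P_i)+\tilde B_jP_i$,

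$$\|D_jG_j\cdots G_{i+1}D_i^{-1}\|\le4\gamma\qquad(i\le j\le k).\tag{3.2}$$

Three kinds of error enter the update at step $j$.

- The rotations commute with $D_{j-1}$ and perturb $D_{j-1}\hat B_{j-1}$ by a relative amount $O^*(\epsilon_M)$.
- They perturb entries $j,\dots,n$ of $c$ by $O^*(\epsilon_M)\|r_j\|$. The pivot has modulus at least $\|r_j\|/(3n)$, so $D_jG_jD_{j-1}^{-1}$ changes by $O^*(\epsilon_M\gamma)$.
- In the frame, (v) has entrywise error $O(\epsilon_M)|G||C|$, where $G$ is the matrix applied. This bound is preserved by the diagonal scalings.

Consequently

$$\|D_j(\hat B_j-G_j\hat B_{j-1})\|=O^*(\epsilon_M\gamma)\,\|D_{j-1}\hat B_{j-1}\|.$$

Summing these errors by means of (3.2), we find inductively that $\|D_j\hat B_j\|\le4\gamma$ and

$$\|D_k(\hat B_k-\tilde B_k)\|=O^*(\epsilon_M\gamma^3).\tag{3.3}$$

It follows that $\|D_k(\hat c^{(k+1)}-\tilde B_ka_{k+1})\|=O^*(\epsilon_M\gamma^3)\|A\|$. Moreover $\tilde B_k^{-1}=\sum_{j\le k}\tilde a_jx_j^T+P_k$, so $\|A^{-1}\tilde B_k^{-1}D_k^{-1}\|\le3\mu$. Hence

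$$\|A^{-1}\tilde a_{k+1}-e_{k+1}\|=O^*(\epsilon_M\gamma^3\kappa),\tag{3.4}$$

which extends (3.1) when $p$ is large enough.

Finally let $\tilde A=[\tilde a_1,\dots,\tilde a_n]$. By (3.4), $\|\tilde A^{-1}A-I\|=O^*(\epsilon_M\gamma^3\kappa)$. By (3.3) and the error bound for the final rotations, $\|X-\tilde A^{-1}\|=O^*(\epsilon_M\gamma^3\mu)$. The theorem follows. ∎

## 4. Relationship to Pivoting.

No permutation matrix $Q$ can give growth independent of $n$ on all matrices. If the entries of $a_1$ have equal modulus, then $\|Z_1\|=\sqrt n$ for every coordinate vector $x_1$. For rules that read one column at a time, much more is true.

A *one-pass rule* starts with $Q=I$. After seeing $a_k$, it applies plane rotations to columns $k,\dots,n$ of $Q$, may interchange column $k$ with a later column, and takes column $k$ as $x_k$. Its decisions may be arbitrary functions of $a_1,\dots,a_k$. The algorithm of Section 2 is such a rule, and partial pivoting is one that uses no rotations.

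**THEOREM 4.1.** *There is a constant $c>0$ such that, for all large $n$, every deterministic one-pass rule without rotations has growth at least $e^{cn}$ on some orthogonal matrix.*

*Proof.* After step $k$ we choose a vector $y$ supported on the set $R$ of the $m=n-k$ unused indices. We orthonormalize it against the earlier columns and present the result as $a_{k+1}$. Then $r_{k+1}$ is a multiple of $y$.

Fix $d=10^6$, and let $W$ be the $n\times d$ Vandermonde matrix with entries $i^{j-1}$. For a $d$-subset $J$ of $R$, let $\varphi(J)$ be the natural logarithm of the modulus of the minor of $Z_kW$ on the rows $J$. Let $\Phi_k$ be the average of $\varphi$. The maximal minors of $W$ are nonzero integers, so $\Phi_0\ge0$.

We claim that, while $m\ge n/2$, some $y$ forces $\Phi_{k+1}\ge\Phi_k+1$ for every pivot $i$. At $k=\lfloor n/2\rfloor$ this gives $(n^d\|Z_k\|)^d\ge e^k$, which proves the theorem.

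Let $\Phi_i^+$ and $\Phi_i^-$ be the averages of $\varphi$ over the sets that do and do not contain $i$. Put

$$\psi_i=\frac{\Phi_i^-+d\,\Phi_i^+}{d+1},\qquad\omega_i=\frac{(d+1)(m-1)}{dm}(\psi_i-\Phi_k).$$

The $\psi_i$ have average $\Phi_k$, so $\sum\omega_i=0$. Take $y_j=e^{\omega_j}\xi_j$, with the $\xi_j$ independent and uniform on $[-1,1]$.

Suppose that $i$ is the pivot and $i\notin J$. By (2.3), the new minor on $J$ is, up to sign, the minor of $[Z_kW,\,y]$ on $I=J\cup\{i\}$ divided by $y_i$. The latter minor is a linear form in the $\xi_j$, $j\in I$, whose coefficients have moduli $\exp(\omega_j+\varphi(I\setminus\{j\}))$. Let $s_J$ be their Euclidean norm. The new minor then has modulus

$$s_Je^{-\omega_i}\zeta_J,\qquad\zeta_J=|\alpha+\beta g/\xi_i|,$$

where $\alpha^2+\beta^2=1$, $\beta>0$, and $g$ is a combination of the $\xi_j$, $j\in J$, with a unit coefficient vector. The arithmetic–geometric mean inequality gives

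$$\ln s_J\ge\tfrac12\ln(d+1)+\frac1{d+1}\sum_{j\in I}\big(\omega_j+\varphi(I\setminus\{j\})\big).$$

Let $\Lambda_i$ be the average of $\ln\zeta_J$ over $J$. Averaging the last inequality yields

$$\Phi_{k+1}\ge\tfrac12\ln(d+1)+\psi_i-\frac{dm\,\omega_i}{(d+1)(m-1)}+\Lambda_i=\Phi_k+\tfrac12\ln(d+1)+\Lambda_i.\tag{4.1}$$

Condition on $\xi_i$. The density of $g$ is symmetric and log-concave. It is at most $1/\sqrt2$, because hyperplane sections of the unit cube have volume at most $\sqrt2$ [2]. If $\beta\ge1/2$, the density of $\beta g/\xi_i$ is at most $2$, so $\mathbb E\zeta_J^{-1/2}\le9$. If $\beta<1/2$, then $\zeta_J\le1/4$ requires $|\beta g/\xi_i|\ge1/2$. A symmetric unimodal density is at most $1$ in that range, so $\mathbb E\zeta_J^{-1/2}\le4$.

The $\zeta_J$ for disjoint sets $J$ are conditionally independent. Following Hoeffding [10], write $\Lambda_i$ as an average of means over families of $\ell=\lfloor(m-1)/d\rfloor$ disjoint sets. Convexity gives $\mathbb E\,e^{-\ell\Lambda_i/2}\le9^\ell$, and therefore

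$$\Pr(\Lambda_i\le-2\ln18)\le2^{-\ell}.$$

For large $n$ we have $m2^{-\ell}<1$. Some $\xi$ with nonzero entries thus has $\Lambda_i>-2\ln18$ for every $i$. Since $\frac12\ln(d+1)\ge1+2\ln18$, the claim follows from (4.1). ∎

## 5. The Number of Rotations.

We now allow rotations. Logarithms in this section have base $2$.

**THEOREM 5.1.** *There is a constant $c>0$ with the following property. If a deterministic one-pass rule uses at most $N$ rotations and has growth at most $\Gamma$, where $\Gamma\ge2$, on every orthogonal matrix of order $n$, then*

$$N\log(n\Gamma)+n\log n\ \ge\ \frac{c\,n^2}{\log\Gamma}.$$

*Proof.* Put $m=\lfloor n/(48\log\Gamma)\rfloor$, $p=6m$ and $k=n-p\ge n/2$. We may assume that $m\ge1$ and $N\le n^2$, since otherwise the assertion holds for small $c$.

Let $\xi_1,\dots,\xi_k$ be independent random vectors, where $\xi_j$ has $j-1$ leading zeros followed by independent standard normal entries. A *history* $\theta$ is a list of rotations and interchanges for the first $k$ steps. Let $Q_j$ be its frame after step $j$, and put

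$$y_j=Q_{j-1}\xi_j,\qquad L(\theta)=Q_k^T[y_1,\dots,y_k]=\begin{bmatrix}L_1\\L_2\end{bmatrix},\qquad Y(\theta)=L_2L_1^{-1},$$

where $L_1$ is square.

*A fixed history.* For fixed $\theta$, the matrix $L$ is lower trapezoidal with independent standard normal entries. Let $d_j$ be the distance from its $j$th column to the span of the later columns. Conditionally on those columns, $d_j^2$ is the sum of $L_{jj}^2$ and an independent $\chi^2_p$ variable. The ratios $b_j=L_{jj}^2/d_j^2$ are therefore independent $\mathrm{Beta}(1/2,p/2)$ variables, and

$$\det(I_p+YY^T)=\frac{\det L^TL}{(\det L_1)^2}=\prod_{j=1}^kb_j^{-1},\qquad\mathbb E\,b_j^m=\prod_{i=0}^{m-1}\frac{1+2i}{1+p+2i}\le4^{-m}.$$

If $1+\|Y\|^2\le\Gamma^4$, the determinant is at most $\Gamma^{4p}\le2^k$. Markov's inequality gives

$$\Pr\big(1+\|Y(\theta)\|^2\le\Gamma^4\big)\le2^{-mk}.\tag{5.1}$$

*The actual history.* Run the rule, presenting as $a_j$ the vector $y_j$ orthonormalized against the earlier columns. Every orthonormal sequence extends to an orthogonal matrix, so the guarantee of the rule applies. With probability at least $1-2/n\ge1/2$ we have $n^{-2}\le\|\xi_j\|\le n^2$ for all $j$. Assume that this is so.

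In the frame $Q_k$ the nonzero rows of $Z_k$ are $[-Y,\ I]$, so $\|Y\|\le\Gamma$. Since $r_j$ is parallel to $y_j$,

$$\|y_j\|^2/L_{jj}^2-1=\|Z_jx_j\|^2\le\Gamma^2,$$

and hence $|L_{jj}|\ge1/(2\Gamma n^2)$. The rows $x_j^TZ_{j-1}/L_{jj}$ form a left inverse of $[y_1,\dots,y_k]$ and vanish on $F_k$. In the frame they are therefore the rows of $[L_1^{-1},\ 0]$, and $\|L_1^{-1}\|\le2\Gamma^2n^3$.

Round every rotation angle to a multiple of $\eta=(n\Gamma)^{-10}$, obtaining a history $\theta'$. Each frame changes by at most $N\eta$, so $L$ changes by at most $2n^5\eta\le1/(4\|L_1^{-1}\|)$. Thus $\|Y(\theta')\|\le\frac43(\Gamma+\frac14)$, and the event in (5.1) occurs for $\theta'$.

A rounded rotation is specified by its step, plane and angle, so there are at most $(n\Gamma)^{15N}n^n$ rounded histories. A union bound gives

$$(n\Gamma)^{15N}n^n\,2^{-mk}\ge\tfrac12 .$$

Since $mk\ge n^2/(192\log\Gamma)$, the theorem follows. ∎

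Polynomial growth thus requires $\Omega(n^2/\log^2n)$ rotations in this class of rules, and Theorem 2.1 attains it with $O(n^2\log\log n/\log n)$. Constant growth requires $\Omega(n^2/\log n)$. We have not closed the logarithmic gaps.

## 6. The Solution of Linear Equations.

The method also applies to Goldfarb's algorithm (10.2), which reads one equation at a time.

**THEOREM 6.1.** *For $1\le q\le n$, a real nonsingular system $Ax=b$ can be solved deterministically in one pass over its equations, with $n^3/3+O(qn^2)$ multiplications and divisions and $n^2/4+O(qn)$ storage locations. The growth is at most $(6\tau)^{\lceil\tau\rceil}$, where $\tau=(n+1)/q$.*

*Proof.* Perform $n$ steps of the algorithm in dimension $n+1$, taking the transposed rows of $[A,\,-b]$ as the columns. They are independent, so Lemmas 2.1–2.3 apply. The choice of $x_k$ uses only entries $k,\dots,n+1$ of $c$. Row $k$ of $C$ may therefore be discarded after step $k$.

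The block that remains has size $(n+1-k)\times k$, and its norm is at most $\|Z_k\|$. The work on it in (i) and (v) totals $\sum_k2k(n-k)+O(n^2)=n^3/3+O(n^2)$. The other work is counted as in Section 3.

At the end, the last row $v^T$ of $CQ^T$ is nonzero and satisfies $[A,\,-b]\,v=0$. Since $A$ is nonsingular, $v_{n+1}\neq0$, and the solution has entries $v_i/v_{n+1}$. ∎

## 7. Relationship to Other Methods.

The freedom to choose $x_k$ in (2.3) is familiar from the methods of Abaffy, Broyden and Spedicato [1]. The choice $x_k=u_k$ amounts to orthogonal triangularization and has growth $1$. For a linear system, Householder's form of it requires $2n^3/3$ multiplications to leading order, twice the leading term of Theorem 6.1.

The closest deterministic method known to us is the panel rank-revealing pivoting of Khabou, Demmel, Grigori and Gu [11]. With panels of $q$ columns and a threshold $f$, its entrywise growth bound has the form $(1+fq)^{n/q}$. For $q=\varepsilon n$ this is $n^{O(1/\varepsilon)}$, and it is superpolynomial whenever $q=o(n)$. Theorem 2.1 has essentially the same exponent, but its base is $6n/q$. This change makes the bound independent of $n$ for $q=\varepsilon n$ and permits polynomial growth with $q=o(n)$. Our method also does not see a panel in advance.

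Faverge and others [6] combine elimination with orthogonal transformations by choosing one or the other at each block step. An unfavorable matrix can then force the full cost of the orthogonal method.

Counting corrective steps by the increase of a determinant, as in Lemma 2.3, follows Gu and Eisenstat [8]. The lower bounds were suggested by the exponential ill-conditioning of random triangular matrices, studied by Viswanath and Trefethen [15].

Parker [12] proposed random transformations as a substitute for pivoting. For a Haar orthogonal multiplier, Urschel [14] bounds the entrywise growth by $14n^{3/2}\sqrt{\log(en)}/\alpha$ with probability at least $1-\alpha$. Theorems 4.1 and 5.1 do not apply to a randomized method whose input is fixed in advance.

Our operation counts concern classical arithmetic, and the saving over orthogonal triangularization is a constant factor. Stable methods based on fast matrix multiplication [4] are asymptotically cheaper, but they work on the whole matrix and do not produce an iterate after each column. The constants in this paper, including $\delta$ and the polynomial in Theorem 3.1, were chosen for the proofs, and we report no numerical experiments.
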